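# Solving Monge problem by stochastic gradient descent on a Gaussian MMD penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito and Nakano proposed to compute Monge maps by training a neural network on the transport cost plus a maximum mean discrepancy (MMD) penalty. Their convergence theorem concerns global minimizers of this nonconvex objective. We prove that the training itself succeeds. A randomly initialized ReLU network with one hidden layer, trained by constant-step stochastic gradient descent on their loss with a narrow Gaussian kernel, approximates the Monge map on new inputs. The sample size, width and number of steps are polynomial in the inverse accuracy in each fixed dimension. The target is an arbitrary compactly supported measure, whose samples are slightly jittered and mixed with a small background. The Monge map may be discontinuous.

## 1 INTRODUCTION

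This paper concerns Monge's problem with quadratic cost. Given probability measures $\mu,\nu$ on $\mathbb R^d$, one minimizes
$$M(T)=\int|x-T(x)|^2\,d\mu(x)$$
among Borel maps with $\mu\circ T^{-1}=\nu$. If $\mu$ has a density and the second moments are finite, the minimizer $T^*$ is unique and is the gradient of a convex function (Brenier, 1991).

Saito and Nakano (2024) replace the constraint by the penalty $\lambda\gamma^2(\mu\circ T^{-1},\nu)$, where $\gamma$ is the MMD, and train a multilayer perceptron by gradient steps. They prove that almost global minimizers over all Borel maps converge in law to $T^*$ as $\lambda\to\infty$. But the objective is nonconvex in $T$, even before a network is introduced, so this does not tell us what the algorithm returns. A good fit to $\nu$ does not tell us either, because the penalty vanishes at every transport map.

The same gap appears for other neural solvers. Xu et al. (2026) prove recovery for global minimizers, while Tanguy et al. (2024) study convergence of stochastic gradient descent (SGD) to critical points. Other guarantees rely on a convex problem. Daniels et al. (2021) train a concave regularized dual, and Kim et al. (2026) solve the discrete transport problem before fitting a network. Dumont et al. (2026) constrain a gradient flow to the cone of optimal maps and assume convexity of the divergence. Even without a transport cost, the convergence results of Arbel et al. (2019) for smooth kernels require conditions along the trajectory. Boufadène and Vialard (2023) obtain global results for the Coulomb kernel.

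We give a guarantee that covers optimization, sampling and generalization together, for the loss of Saito and Nakano on $\mathbb R^d$. It uses no convexity constraint, warm start or assumption on the trajectory. We know of no published guarantee of this kind for training a perceptron on a penalized Monge objective.

The proof treats the network outputs as particles. At an approximately stable configuration, the MMD witness function behaves like a pressure. We show that its gradient cannot oscillate at the scale of the kernel, that no part of the target is missed, and that the pressure plus $|y|^2/2$ is almost convex. The particles therefore form an almost optimal transport. Minibatch noise drives SGD to such configurations, and the network extends them to new inputs.

Several ideas have precedents. Balagué et al. (2013) derive regularity from second-order conditions for interaction energies. Convexity as a stability condition goes back to Cullen and Purser (1984). Narrow-kernel commutator estimates appear in Lions and Mas-Gallic (2001). Escape from saddles is studied by Pemantle (1990), Ge et al. (2015) and Daneshmand et al. (2018). We linearize the network as in Jacot et al. (2018), Du et al. (2019) and Chizat et al. (2019), and use interpolating bumps as in Rakhlin and Zhai (2019).

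Section 2 describes the method and states the result. Section 3 contains the proof.

## 2 PENALTY METHOD

### 2.1 Hilbert space embeddings with a Gaussian kernel

Let $B_r$ be the closed ball of radius $r$ about the origin. Write $g_s$ for the density of $N(0,sI)$ and $P_s$ for convolution with $g_s$. For a bandwidth $h>0$, put
$$K(y,y')=e^{-|y-y'|^2/(4h^2)},\qquad t=h^2,\qquad \Lambda=\lambda(4\pi t)^{d/2}.$$
The MMD (Gretton et al., 2012) then satisfies
$$\lambda\gamma^2(\rho,\nu)=\lambda\iint K\,d(\rho-\nu)\,d(\rho-\nu)=\Lambda\|P_t(\rho-\nu)\|_2^2 .$$

### 2.2 The method

Draw IID samples of size $N$ from $\mu$ and from $\nu$. Denote the source points by $x_1,\dots,x_N$ and the empirical measures by $\mu_N,\nu_N$.

Fix a smooth even probability density $\chi$, supported in $B_1$ and positive in its interior. Let $\chi_r=r^{-d}\chi(\cdot/r)$, and let $\omega(y)\propto(1+|y|^2)^{-(d+1)/2}$ be the Cauchy density. For an accuracy parameter $\delta$, target minibatches are drawn from
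$$\tilde\nu=(1-h)q+h\omega,\qquad q=(1-\delta)\,\nu_N*\chi_\delta+\delta\chi_4. \tag{1}$$
Thus a target point is jittered, and with small probability it is replaced by background noise.

The network has even width $m$:
$$T_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,(w_j\cdot\bar x)_+,\qquad \bar x=(x,1),\quad a_j\in\mathbb R^d,\quad w_j\in\mathbb R^{d+1}.$$
Initially the pairs $(a_j,w_j)$, $j\le m/2$, are independent standard Gaussians, and $(a_{j+m/2},w_{j+m/2})=(-a_j,w_j)$. Both layers are trained. For a batch size $b\ge2$, the loss of Saito and Nakano is
$$\widehat F(\theta)=\frac1{\lambda b}\sum_i|X_i-T_\theta(X_i)|^2+\frac1{b(b-1)}\sum_{i\ne j}K(T_\theta(X_i),T_\theta(X_j))-\frac2{b^2}\sum_{i,j}K(T_\theta(X_i),Y_j).$$

> **Algorithm 1.** For $k=0,\dots,n-1$:
> 1. Draw $X_1,\dots,X_b$ from $\mu_N$ and $Y_1,\dots,Y_b$ from $\tilde\nu$, all independently.
> 2. Set $\theta_{k+1}=\theta_k-\tau\nabla\widehat F(\theta_k)$.
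>
> Return $\widehat T=T_{\theta_k}$ for a uniformly chosen $k<n$.

### 2.3 Theoretical result

**Theorem 2.1.** *Let $d\ge2$ and $b\ge2$. Suppose that $\mu$ is carried by a Lipschitz domain $\Omega\subset B_1$, on which its density lies between two positive constants. There are $c,c_1,\dots,c_4>0$ depending only on $d$, and $C,\delta_0>0$ depending only on $d,b,\mu$, with the following property. For $\delta<\delta_0$, set*
$$\Lambda=\delta^{-c_1},\quad h=\delta^{c_2},\quad N=\lceil\delta^{-c_3}\rceil,\quad \tau=\delta^{c_4},\quad n=\lceil\tau^{-2}\rceil,\quad m\ge\tau^{-50}.$$
*Then, for every probability measure $\nu$ on $B_1$,*
$$\mathbb E\int\min\{1,|\widehat T(x)-T^*(x)|^2\}\,d\mu(x)\le C\delta^{c}.$$

The truncation can be removed by projecting the final output onto $B_1$. The target may be singular or have disconnected support. The sample-size exponent $c_3/c$ must grow with $d$, by the minimax lower bounds of Hütter and Rigollet (2021). We have not optimized any exponent.

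## 3 PROOF OF THE RESULT

### 3.1 Stable configurations

The first result is deterministic and does not involve a network.

**Theorem 3.1.** *There is $C_0=C_0(d)\ge10$ with the following property. Let $A\ge2$, $\Lambda\ge A^{C_0}$, $0<h\le\Lambda^{-C_0}$ and $t=h^2$. Let $q$ be a probability density supported in $B_4$, with $\|q\|_{C^3}\le A$ and $q\ge1/A$ on $B_3$. For $x_i\in B_1$ and $y_i\in\mathbb R^d$, put*
$$\rho=\frac1N\sum_{i=1}^N\delta_{y_i},\qquad f=P_{2t}\rho,\qquad p=\Lambda(f-q).$$
*Suppose that, for every $i$,*
$$|y_i-x_i+\nabla p(y_i)|\le\sqrt h,\qquad D^2p(y_i)\succeq-(1+\sqrt h)I. \tag{2}$$
*Let $X=x_J$ and $Z=y_J+\sqrt{2t}\,\xi$, where $J$ is uniform and $\xi$ is an independent standard Gaussian. Then:*

*(a) $\|f-q\|_1\le C_0/\Lambda$;*

*(b) $\int|y|^{2+5/d}d\rho\le C_0$;*

*(c) some smooth convex function $\Psi$ on $B_2$ satisfies $\mathbb E[\,|X-\nabla\Psi(Z)|;\,Z\in B_2]\le A^{C_0}/\Lambda$.*

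**Proof.** The constants $C,c>0$ depend only on $d$ and may change from line to line. We write $C_A$ for $A^C$. A factor $\Lambda^C$ multiplying $h^c$ is absorbed by decreasing $c$. This happens finitely often, so it is justified by taking $C_0$ large. Put $f_s=P_s\rho$ and $v=\nabla f_t$.

*Step (i). A priori bounds.* By (2), $D^2f\succeq-C_AI$ on the support of $\rho$. On the other hand, $\int\Delta f\,d\rho=-\|v\|_2^2\le0$. These two facts and the Gagliardo–Nirenberg inequality give
$$\|v\|_2+\int|D^2f|\,d\rho+\|f_t\|_2+\|f_t\|_{2+3/d}\le C_A. \tag{3}$$
Since $\rho\ge0$, we also have $f_s\le Cf_t$ for $t/8\le s\le t$. In particular,
$$\|\nabla f_{t/4}\|_2\le Ch^{-1}\|f_{t/8}\|_2\le C_A/h. \tag{4}$$

*Step (ii). The gradient does not oscillate.* We claim that
$$\int|\nabla f(y+a)-\nabla f(y)|\,d\rho(y)\le C_A|a|+h^c\qquad(a\in\mathbb R^d). \tag{5}$$
Set $W=f_tv$, so that $\|W\|_1\le C_A$. For $s\ge t$, put $r=st/(s+t)$ and $w'=w+\frac{t}{s+t}(z-w)$. Then
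$$g_s(z-y)g_t(y-w)=g_{s+t}(z-w)g_r(y-w').$$
Using $\nabla f=P_tv$ and integrating by parts in $w$, we obtain
$$P_s\big((\partial_j\nabla f)\rho\big)(z)=\int v(w)\Big[(\partial_jg_{s+t})(z-w)f_r(w')-\frac{s}{s+t}g_{s+t}(z-w)(\partial_jf_r)(w')\Big]dw .$$
The left side has $L^1$ norm at most $C_A$, by (3). On the right, fix $z-w$ and apply Cauchy–Schwarz in $w$. The second term has $L^1$ norm at most $\|v\|_2\|\nabla f_r\|_2$. Since
$$\|f_r(\cdot+a)-f_t\|_2\le(|a|+Ch)\|\nabla f_r\|_2,$$
replacing $f_r(w')$ by $f_t(w)$ in the first term costs at most $C\|v\|_2\|\nabla f_r\|_2$ in $L^1$. After this replacement, that term equals $\partial_jP_{s+t}W$.

Now $r=(1-\vartheta)t+\vartheta t/4$, where $\vartheta=4t/(3(s+t))$. Hölder's inequality in Fourier variables, with (3) and (4), gives $\|\nabla f_r\|_2\le C_Ah^{-\vartheta}$. Taking first $s=t$ and then $s+t=h^{3/2}$, we get
$$\|DP_{2t}W\|_1\le C_Ah^{-2/3},\qquad \|DP_{h^{3/2}}W\|_1\le C_A. \tag{6}$$

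Let $U=W-P_{h^{3/2}}W$. The first bound gives $\|P_{2t}U\|_1\le C_Ah^{3/4-2/3}=C_Ah^{1/12}$. The $L^1$-valued function $\zeta\mapsto P_{\zeta t}U$ is holomorphic and bounded by $C_A$ in the sector $|\arg\zeta|<\pi/4$. On the ray $[2,\infty)$ it is bounded by $C_Ah^{1/12}$. The two-constants theorem in the slit sector therefore gives $\|P_{t/2}U\|_1\le h^c$. With the second bound in (6), this yields
$$\|P_{t/2}W(\cdot+a)-P_{t/2}W\|_1\le C_A|a|+h^c .$$

Finally put $v'=P_{t/2}v$. By Cauchy–Schwarz and (3),
$$\|f_t\,v'(\cdot+a)-P_{t/2}W(\cdot+a)\|_1\le C_A(|a|+h).$$
Since $\nabla f=P_{t/2}v'$ and $f_{t/2}\le Cf_t$, the left side of (5) is at most $C\int|v'(\cdot+a)-v'|f_t$. This proves (5).

Combining (5) with (2), we obtain
$$\mathbb E|X-Z-\nabla p(Z+a)|\le C_A\Lambda|a|+h^c. \tag{7}$$

*Step (iii). The target is fitted.* The variable $Z$ has density $f$. Let $S(z)=\mathbb E[X\mid Z=z]$, so $|S|\le1$. By (7), for some $\kappa=h^c$,
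$$\nabla p(z)=S(z)-z+e(z),\qquad \int|e|f\le\kappa^2. \tag{8}$$

We shall use the following fact, which follows by integrating along segments. If $B$ is $B_3$ or $B_4$, and $|\nabla\varphi|\le5+e_0$ on $B$ with $e_0\ge0$, then
$$\iint_{B\times B}\big(|\varphi(z)-\varphi(z')|-40\big)_+dz\,dz'\le C\|e_0\|_{L^1(B)}. \tag{9}$$

Put $\varphi_0(z)=(44-|z|)_+$. We claim that
$$\int(f-q-\varphi_0/\Lambda)_+\le h^c. \tag{10}$$
Let $E=\{z\in B_4:f(z)\le q(z)\}$. If $|E|\le\sqrt\kappa$, then $\int(f-q)_+=\int(q-f)_+\le A\sqrt\kappa$, and (10) follows.

Suppose instead that $|E|>\sqrt\kappa$, and set $\varphi=(p-\Lambda\kappa)_+$. Where $\varphi>0$ we have $f\ge\kappa$. Hence
$$\nabla\varphi=\mathbf 1_{\{\varphi>0\}}(S-z)+e',\qquad \|e'\|_1\le\kappa .$$
As $\varphi$ vanishes on $E$, (9) gives $\int_{B_4}(\varphi-\varphi_0)_+\le C\sqrt\kappa$. For $|z|\ge2$, the radial component of $S-z$ is at most $-1$. So the radial derivative of $(\varphi-\varphi_0)_+$ is at most $|e'|$ there. Integrating along rays from the shell $2\le|z|\le4$, we find
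$$\int_{B_R}(f-q-\varphi_0/\Lambda)_+\le CR^d\sqrt\kappa\qquad(R\ge4).$$
Moreover $\int|\nabla f|\,d\rho\le\int|v|f_t\le C_A$, so (2) gives $\mathbb E|Z|\le C_A\Lambda$. The mass of $f$ outside $B_R$ is thus at most $C_A\Lambda/R$. Taking $R=\kappa^{-1/(4d)}$ proves (10).

Since $\int(f-q)=0$, (10) implies (a). It also gives $\rho(|y|>45)\le h^c$.

*Step (iv). Moments.* Let $\sigma=2+6/d$ and $V(y)=|y|^{\sigma-2}y$. By symmetrization,
$$\Big|\int V\cdot\nabla f\,d\rho\Big|=\frac12\Big|\iint(V(y)-V(y'))\cdot\nabla g_{2t}(y-y')\,d\rho\,d\rho\Big|\le C\int|y|^{\sigma-2}f_{4t}\,d\rho .$$
Jensen's inequality and (3) give $\int f_{4t}^{\sigma/2}d\rho\le\int f^{1+\sigma/2}\le C_A$. Test the first condition in (2) against $V(y_i)$ and apply Hölder's inequality. For $I_\sigma=\int|y|^\sigma d\rho$, this gives
$$I_\sigma\le C_A\Lambda\big(I_\sigma^{1-1/\sigma}+I_\sigma^{1-2/\sigma}\big).$$
Hence $I_\sigma\le\Lambda^C$. Together with $\rho(|y|>45)\le h^c$, Hölder's inequality proves (b).

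*Step (v). The pressure is bounded on $B_3$.* Put $\tilde p=\max\{p,-\Lambda/(2A)\}$. At points of $B_3$ where $p>-\Lambda/(2A)$, we have $f\ge1/(2A)$. By (8), we may therefore apply (9) to $\tilde p$ with $\|e_0\|_1\le h^c$.

By (a), $|\tilde p|\le C$ on at least half of $B_3$. So (9) gives $|\tilde p|\le C$ outside a subset of $B_3$ of measure $h^c$. On this good set $\tilde p=p$, because $\Lambda/A$ is large. After removing another set of measure $h^c$, (8) gives $|\nabla p|\le5$.

On the exceptional sets, use Hölder's inequality and $\|\nabla p\|_2+\|p\|_{2+3/d}\le C_A\Lambda$. We conclude that
$$(1+|p|)(|p|+|\nabla p|)\le C+e_1\quad\text{on }B_3,\qquad \|e_1\|_1\le h^c. \tag{11}$$

*Step (vi). Convexity.* Let $\partial$ be a derivative in a unit direction, and let $0\le\phi\in C_c^2$. Expand $\phi(y)$ about $z$ in $\int\partial g_t(z-y)\phi(y)\,d\rho(y)$. The identity $-\zeta_j\partial_ig_t(\zeta)=\delta_{ij}g_t(\zeta)+t\,\partial_{ij}g_t(\zeta)$ gives
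$$\partial P_t(\phi\rho)=\partial(\phi f_t)+t\,\nabla\phi\cdot\nabla\partial f_t+O(h\|\phi\|_{C^2}f).$$
Multiply by $-\partial f_t$ and integrate. The middle term becomes $\frac t2\int\Delta\phi\,(\partial f_t)^2$, so
$$\int\phi\,\partial^2f\,d\rho=-\int\partial f_t\,\partial(\phi f_t)+O(C_Ah\|\phi\|_{C^2}).$$
In $\int\phi\,\partial^2q\,d\rho$ we may replace $\rho$ by $f_t$ with an error of the same size. Writing $\bar p=\Lambda(f_t-q)$, the second condition in (2) now yields
$$\int\partial\bar p\;\partial(\phi f_t)\le\int\phi f+h^c\|\phi\|_{C^2}.$$
The left side equals
$$-\int\bar p\,\partial^2(\phi q)-\frac1{2\Lambda}\int\bar p^2\,\partial^2\phi+\frac1\Lambda\int\phi\,(\partial\bar p)^2 .$$
Drop the last term, which is nonnegative. Since $\|\bar p-p\|_2\le C_A\Lambda h$, it follows that
$$-\int p\,\partial^2(\phi q)-\frac1{2\Lambda}\int p^2\,\partial^2\phi\le\int\phi f+h^c\|\phi\|_{C^2}. \tag{12}$$

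For $z_0\in B_2$, take $\phi=\eta/q$ with $\eta=\chi_{\Lambda^{-2}}(\cdot-z_0)$. Then $\|\phi\|_{C^2}\le\Lambda^C$ and
$$\int p^2\partial^2\phi=\int\frac{p^2}{q}\,\partial^2\eta-\int\eta\,\big[4p\,\partial p\,\partial(1/q)+p^2\partial^2(1/q)\big].$$
Set $\Pi=\big(p+p^2/(2\Lambda q)\big)*\chi_{\Lambda^{-2}}$. By (11) and (12), $\partial^2\Pi(z_0)\ge-1-C_A/\Lambda$. Therefore
$$\Psi(z)=\Pi(z)+\tfrac12(1+C_A/\Lambda)|z|^2$$
is convex on $B_2$. By (11) again, $\nabla\Psi=z+\nabla p*\chi_{\Lambda^{-2}}+O(C_A/\Lambda)$ there. Averaging (7) over $a\sim\chi_{\Lambda^{-2}}$ proves (c). ∎

Return to the setting of Theorem 2.1. Write $T^*=\nabla u$, with $u$ convex and 1-Lipschitz on $\mathbb R^d$, and put
$$R=T^**\chi_{\sqrt\delta},\qquad \alpha=1+\frac9{4d}.$$
The measure $D^2u$ has mass at most $C$ on $B_2$. Thus $\|R-T^*\|_{L^1(\mu)}\le C\sqrt\delta$. Also $\operatorname{Lip}(R)\le C/\sqrt\delta$. In the corollary and in Section 3.3, $C$ may depend on $\mu$ and $b$.

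**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1, with $q$ given by (1). Suppose that $A^{C_0}/\Lambda$, $W_1(\mu_N,\mu)$ and $W_1(\nu_N,\nu)$ are at most $\delta$. Then, for small $\delta$,*
$$\frac1N\sum_i|y_i-R(x_i)|^{2\alpha}\le C\delta^c .$$

**Proof.** By (a), (1) and the gluing lemma, there are $X'\sim\mu$ and $Y\sim\nu$ with
$$\mathbb E|X-X'|\le\delta,\qquad \mathbb E\min\{1,|Y-Z|\}+\mathbb P(Z\notin B_2)\le C\delta .$$
Let $\tilde\Psi$ be the supremum of the tangent planes of $\Psi$ at those points of $B_2$ where $|\nabla\Psi|\le2$. Define
$$\tilde\Gamma(x,y)=\max_{z\in B_2}\{x\cdot z-\tilde\Psi(z)\}+\tilde\Psi(y)-x\cdot y .$$
On $B_2\times B_2$ this function is nonnegative, bounded and Lipschitz, with absolute constants. It vanishes at $(\nabla\Psi(z),z)$ whenever $|\nabla\Psi(z)|\le2$. So (c) gives $\mathbb E\tilde\Gamma(X',Y)\le C\delta$.

Let $\Gamma(x,y)=u(x)+u^*(y)-x\cdot y$. The difference $\Gamma-\tilde\Gamma$ is a function of $x$ plus a function of $y$, and $\Gamma$ vanishes on the graph of $T^*$. Hence
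$$\mathbb E\Gamma(X',Y)=\mathbb E\tilde\Gamma(X',Y)-\mathbb E\tilde\Gamma(X',T^*(X'))\le C\delta .$$
For a unit vector $e$ and $0<s<1$, convexity gives
$$s\,e\cdot(y-\nabla u(x))\le\Gamma(x,y)+u(x+se)+u(x-se)-2u(x).$$
The second difference has $\mu$-integral at most $Cs^2$. Taking $s=\sqrt\delta$ and all signed coordinate directions, we get $\mathbb E|Y-T^*(X')|\le C\sqrt\delta$. Thus $\mathbb E\min\{1,|y_J-R(x_J)|\}\le C\sqrt\delta$. Since $2\alpha<2+5/d$, part (b) and Hölder's inequality finish the proof. ∎

### 3.2 Escape from saddle points

The next result is of a known type. We prove it because we need a constant step size, unbounded iterates and a small error at each step. Write $\mathbb E_k$ for expectation conditional on the past at step $k$.

**Theorem 3.3.** *Let $Q\ge2$. Let $F$ be a $C^4$ function of at most $Q$ variables, whose derivatives of orders 2, 3 and 4 have norm at most $Q$. Assume $z\cdot\nabla F(z)\ge|z|^2/Q-Q$. Consider an adapted process with $z_0=0$ and*
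$$z_{k+1}=z_k-\tau G_k+r_k,\qquad \mathbb E_kG_k=\nabla F(z_k),\quad |G_k|\le Q(1+|z_k|),\quad |r_k|\le\tau^2 .$$
*Suppose that $\mathbb E_kG_kG_k^{\mathsf T}\succeq I/Q$ whenever $|\nabla F(z_k)|\le1$. There is an absolute constant $C$ such that, for $\tau\le Q^{-C}$ and $n=\lceil\tau^{-2}\rceil$,*
$$\frac1n\sum_{k<n}\mathbb P\Big(|\nabla F(z_k)|>\frac1Q\ \text{ or }\ D^2F(z_k)\not\succeq-\frac IQ\Big)\le Q^C\sqrt\tau .$$

**Proof.** Write $L$ for varying absolute powers of $Q$, and put $\langle z\rangle=(1+|z|^2)^{1/2}$.

*Step (i).* Taylor's formula gives
$$\mathbb E_k\langle z_{k+1}\rangle^6\le(1-\tau/L)\langle z_k\rangle^6+L\tau,$$
$$\mathbb E_kF(z_{k+1})\le F(z_k)-\tau|\nabla F(z_k)|^2+L\tau^2\langle z_k\rangle^2 .$$
The function $F$ increases along rays outside $B_Q$, so $F(0)-\inf F\le L$. Consequently
$$\sup_k\mathbb E\langle z_k\rangle^6\le L,\qquad \tau\sum_{k<n}\mathbb E|\nabla F(z_k)|^2\le L. \tag{13}$$

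*Step (ii).* Let $H=D^2F$. Choose a smooth cutoff $\eta$ supported in $[-2Q,-1/(2Q)]$, equal to one on $[-Q,-1/Q]$, with $\|\eta\|_{C^4}\le L$. The Fourier representation of $\eta(H)$ shows that its first two derivatives in $z$ are bounded by $L$.

Put $w=\eta(H)\nabla F$, the unstable part of the gradient. Its increment $\Delta_k=w(z_{k+1})-w(z_k)$ satisfies $|\Delta_k|\le L\tau\langle z_k\rangle^2$ and
$$\Delta_k=-\tau\,\eta(H)HG_k-\tau\big(\partial_{G_k}\eta(H)\big)\nabla F+O(L\tau^2\langle z_k\rangle^3), \tag{14}$$
with all functions evaluated at $z_k$.

The function $V(w)=\sqrt{\tau+|w|^2}$ satisfies $|\nabla V|\le1$, $D^2V\succeq\tau V^{-3}I$ and $|D^3V|\le C/\tau$. Moreover $-w\cdot Hw\ge|w|^2/(2Q)$. Writing $V_k=V(w(z_k))$, we obtain
$$\mathbb E_kV_{k+1}-V_k\ge\frac{\tau|w|^2}{2QV_k}+\frac{\tau\,\mathbb E_k|\Delta_k|^2}{2V_k^3}-L\tau|\nabla F|^2-L\tau^2\langle z_k\rangle^6 . \tag{15}$$

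Let $S_k$ be the event that $H$ has an eigenvalue below $-1/Q$ and $|\nabla F|\le1/L_1$, where $L_1$ is a large power of $Q$. On $S_k$ we have $|z_k|\le2Q$. Projecting (14) onto a corresponding eigenvector gives $\mathbb E_k|\Delta_k|^2\ge\tau^2/L$.

On $S_k$, the first two terms on the right of (15) thus sum to at least $\tau^{3/2}/L$. Indeed, use the first if $|w|^2\ge\tau$ and the second otherwise. Summing (15) and using (13), we find $\tau^{3/2}\sum_{k<n}\mathbb P(S_k)\le L$. Finally, (13) gives $n^{-1}\sum_{k<n}\mathbb P(|\nabla F(z_k)|>1/L_1)\le L\tau$. ∎

### 3.3 Training and generalization

**Proof of Theorem 2.1.**

*Step (i). Parameters and samples.* The density $q$ in (1) satisfies the assumptions of Theorem 3.1 with $A=C\delta^{-d-3}$. Choose $c_1,c_2,c_3$ successively so that
$$\Lambda\ge A^{C_0}/\delta,\qquad h\le\Lambda^{-C_0},\qquad N\ge\max\{\Lambda h^{-d-3},\delta^{-2d-2}\}.$$
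Call a quantity *polynomial* if it is bounded by a power of $1/\delta$ whose exponent depends only on $d,c_1,c_2,c_3$. The exponent $c_4$ is chosen last.

Let $\ell=\sup_{x\in\Omega}\min_i|x-x_i|$ and $\ell_i=\min_{j\ne i}|x_i-x_j|$. With probability at least $1-C\delta$,
$$W_1(\mu_N,\mu),\,W_1(\nu_N,\nu)\le\delta,\qquad \ell\le C(\log N/N)^{1/d},\qquad \min_i\ell_i\ge N^{-3}. \tag{16}$$
These follow, respectively, from the standard bound $\mathbb EW_1\le CN^{-1/(d+1)}$, a covering argument, and $\mathbb P(\ell_i\le s)\le CNs^d$. The conjugate exponent of $\alpha$ is $\alpha'=1+4d/9<d$. So the last estimate also shows that
$$\Xi=\Big(\frac1N\sum_i(N^{1/d}\ell_i)^{-\alpha'}\Big)^{1/\alpha'}$$
has $\mathbb E\Xi\le C$. Fix samples satisfying (16).

*Step (ii). The tangent kernel.* For a standard Gaussian $w$, let
$$\Theta(x,x')=\mathbb E[(w\cdot\bar x)_+(w\cdot\bar x')_+]+(\bar x\cdot\bar x')\,\mathbb P(w\cdot\bar x>0,\ w\cdot\bar x'>0).$$
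On the sphere $S^d$, this kernel has eigenvalues comparable to $(1+j)^{-d-1}$ on spherical harmonics of even degree $j$. The eigenvalue in degree one is positive, and the other odd ones vanish (Bietti and Mairal, 2019, Proposition 5; Bach, 2017, Appendix D).

The map $x\mapsto\bar x/|\bar x|$ sends $\Omega$ into a compact part of an open hemisphere. By homogeneity, Sobolev extension and even reflection, the reproducing kernel Hilbert space $\mathcal H$ of $\Theta$ on $\Omega$ is therefore $H^{(d+1)/2}(\Omega)$, with an equivalent norm.

Let $\mathcal Ie$ be the interpolant of the values $e_i$ at the points $x_i$ with least $\mathcal H$-norm. These values can also be interpolated by disjoint smooth bumps of radii $\ell_i/2$. For integer $s$, the squared $H^s$-norm of their sum is at most $C\sum_i\ell_i^{d-2s}|e_i|^2$. Interpolation of Hilbert spaces extends this bound to $s=(d+1)/2$, so
$$\|\mathcal Ie\|_{\mathcal H}^2\le C\sum_i|e_i|^2/\ell_i . \tag{17}$$
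In particular, the matrix $\Theta_N=(\Theta(x_i,x_j)I_d)_{i,j}$ and its inverse have polynomial norms.

*Step (iii). Linearization.* Let $y^k=(T_{\theta_k}(x_i))_{i\le N}$, so $y^0=0$. Let $g^k$ be the gradient of the $k$-th minibatch loss with respect to these outputs. Then $|g^k|\le Q_1(1+|y^k|)$ with $Q_1$ polynomial. Let $k^*$ be the first time that $|y^k|>1/\tau$. For $k<k^*$ we have $\tau\sum_i|g_i^k|\le Q_2$, with $Q_2$ polynomial.

Add an independent test point $x_0\sim\mu$. Gaussian tail bounds and the Chebyshev and Markov inequalities show that the following hold at initialization, with probability at least $1-CN^2m^{-1/12}$:

- All $|a_j|$ and $|w_j|$ are at most $m^{1/20}$.
- For each pair $x,x'$ among $x_0,\dots,x_N$, the matrix $\partial_\theta T(x)\,\partial_\theta T(x')^{\mathsf T}$ is within $m^{-1/3}$ of $\Theta(x,x')I_d$.
- For each such $x$, at most $m^{3/4}$ neurons have $|w_j\cdot\bar x|\le m^{-1/3}$.

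By induction, up to time $\min\{n,k^*\}$ each neuron moves by at most $CnQ_2m^{-9/20}\le m^{-1/3}/2$. Hence only the exceptional neurons in the last item can change their activation at a given point.

In one step, those neurons contribute at most $CQ_2m^{-1/4+1/10}$ to the linearization error. The other neurons are bilinear in their parameters and contribute at most $CQ_2^2m^{-1/3+1/20}$. Since $m\ge\tau^{-50}$, for $c_4$ large and $k<\min\{n,k^*\}$ we get
$$\Big|T_{\theta_{k+1}}(x_j)-T_{\theta_k}(x_j)+\tau\sum_{i=1}^N\Theta(x_j,x_i)g_i^k\Big|\le\tau^6,\qquad 0\le j\le N. \tag{18}$$
For $j\ge1$ this uses only the conditions on the training points. Fix an initialization satisfying those conditions.

*Step (iv). Most iterates are stable.* Up to an additive constant, the expected minibatch loss is
$$\Phi(y)=\frac1{\lambda N}\sum_i|x_i-y_i|^2+\gamma^2(\rho,\tilde\nu).$$
Put $F(z)=\Phi(\Theta_N^{1/2}z)$, $z_k=\Theta_N^{-1/2}y^k$ and $G_k=\Theta_N^{1/2}g^k$. By (18), the recursion of Theorem 3.3 holds before time $\min\{n,k^*\}$. Continue it afterwards with $r_k=0$. The smoothness, growth and coercivity conditions hold with polynomial constants, because $\Phi$ is a quadratic plus a function with polynomially bounded derivatives.

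To check the noise condition, take $v\in\mathbb R^{Nd}$ and set $\phi_i(Y)=v_i\cdot\nabla_1K(y_i,Y)$. Condition on the source indices of the minibatch. These indices are independent, so the expected cross terms in the conditional variance are nonnegative. Hence
$$\operatorname{Var}(v\cdot g^k)\ge\frac4{b^2N}\sum_i\operatorname{Var}_{\tilde\nu}(\phi_i)\ge\frac{h^{d-1}}{CN}\sum_i\frac{|v_i|^2}{(1+|y_i|)^{d+1}} .$$
For the last inequality, use $\tilde\nu\ge h\omega$ and integrate over the ball of radius $h$ about $y_i$, on which $\phi_i$ is odd. When $|\nabla F|\le1$, coercivity makes $|y|$ polynomial. So the noise condition also holds with a polynomial constant.

Apply Theorem 3.3 with a sufficiently large polynomial $Q$, and then choose $c_4$ large. By (13) and a union bound, $\mathbb P(k^*\le n)\le Q^Cn\tau^6\le\delta$. Consequently, with probability at least $1-2\delta$, the returned iterate has $k<k^*$ and
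$$\lambda N|\nabla\Phi(y^k)|\le h,\qquad \lambda N\,D^2\Phi(y^k)\succeq-hI. \tag{19}$$

Write $\psi=\Lambda P_{2t}(\rho-\tilde\nu)$. Direct differentiation gives
$$\frac{\lambda N}2\nabla_i\Phi=y_i-x_i+\nabla\psi(y_i),\qquad \frac{\lambda N}2D^2_{ii}\Phi=I+D^2\psi(y_i)-\frac\Lambda ND^2g_{2t}(0).$$
The last term is $O(h)$ by the choice of $N$. Also $\|\psi-p\|_{C^2}\le CA\Lambda h$. Thus (19) implies (2), and Corollary 3.2 applies.

*Step (v). New inputs.* Define
$$\widetilde T=-\tau\sum_{l<k}\sum_{i=1}^N\Theta(\cdot,x_i)g_i^l .$$
By (18), $\widetilde T$ differs from $\widehat T$ by at most $\tau$ at $x_0,\dots,x_N$. So the residuals $e_i=\widetilde T(x_i)-R(x_i)$ satisfy $N^{-1}\sum_i|e_i|^{2\alpha}\le C\delta^c$.

The function $\widetilde T$ lies in the span of the $\Theta(\cdot,x_i)$, so it is the least-norm interpolant of its own values. Hence $\|\widetilde T-R\|_{\mathcal H}\le\|\mathcal Ie\|_{\mathcal H}+\|R\|_{\mathcal H}$, where $\|R\|_{\mathcal H}^2\le C\delta^{-d-1}$.

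We use the sampling inequality of Arcangéli et al. (2007, Theorem 4.1). On a bounded Lipschitz domain, for $s>d/2$ and sufficiently small fill distance $\ell$, it states that
$$\|\varphi\|_{L^2(\Omega)}^2\le C\ell^{2s}\|\varphi\|_{H^s(\Omega)}^2+C\ell^d\sum_i|\varphi(x_i)|^2 .$$
Take $s=(d+1)/2$. By (16), (17) and Hölder's inequality,
$$\|\widetilde T-R\|_{L^2(\mu)}^2\le C(\log N)^2\Big((1+\Xi)\,\delta^{c}+\frac{\delta^{-d-1}}N\Big).$$
Finally, $\|R-T^*\|_{L^2(\mu)}^2\le C\sqrt\delta$ and $\mathbb E\Xi\le C$, and all excluded events together have probability at most $C\delta$. Taking expectations and decreasing $c$ to absorb the logarithm proves the theorem. ∎

## 4 CONCLUSION

SGD on the MMD-penalized Monge objective recovers the optimal map, with polynomial resources in fixed dimension and for every compactly supported target. The architecture need not impose convexity, because stability of the fitted configuration produces it. Theorem 3.1 is independent of the architecture. It applies to any network whose training outputs satisfy (2).

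The result has limitations. The exponents are large, the bandwidth shrinks with the accuracy, and the network is wide enough to stay close to its linearization. The guarantee is for a randomly chosen iterate. The target is also modified as in (1): the compact background is used in the convexity argument, and the Cauchy part keeps the minibatch noise nondegenerate. We have not treated a fixed bandwidth, narrow networks or other costs.
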